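# The Cost of Omitting the Tangent Cone from Conditions for Proper Efficiency in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong, Yao, and Yen gave sufficient conditions for Geoffrion's proper efficiency in linear fractional vector optimization which use the recession cone and the gradients, but not the tangent cone. We determine how far such conditions can be improved, under their assumption that each nonconstant denominator increases along every recession direction. With the tangent cone, three linear systems decide proper efficiency. Without it, there is a weakest sufficient condition, which we find. Checking it is coNP-complete, even on an orthant with a single nonaffine criterion. The main result is an unconditional bound for tests that combine the solvability of convex systems in one direction $z$ and the derivatives $\nabla f(\bar x)z$. If a test is not told which of $h$ given constraints are active, then $\binom{h}{\lfloor h/2\rfloor}+1$ systems always suffice to certify everything that can be certified. For a family of problems with $2h+3$ variables and $4h+3$ criteria, $\binom{h}{\lfloor h/2\rfloor}$ systems are necessary.

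**Mathematics Subject Classification (2010).** 90C29, 90C32, 90C60, 68Q17.

**Key Words.** Linear fractional vector optimization, Geoffrion's properly efficient solution, recession cone, tangent cone, lower bound, Sperner's theorem.

## 1 Introduction

The study of linear fractional vector optimization problems (LFVOPs) goes back to Choo and Atkins [2, 3]. One of its basic questions is whether an efficient solution must be proper in the sense of Geoffrion [7], that is, must have bounded trade-offs. The answer is affirmative for affine criteria (Isermann [14]) and for bounded constraint sets (Choo [1]). It is negative in general [11].

For unbounded constraint sets, several sufficient conditions are known. Those of Huong, Wen, Yao, and Yen [10] involve the tangent cone to the constraint set at the point in question. Those of Huong, Yao, and Yen [11, 12] do not. In [12] it is assumed that each nonconstant denominator increases along every recession direction. Then all efficient solutions are proper if no criterion is affine [12, Theorem 3.2]. If some criteria are affine, it is enough that certain linear systems, one for each pair of an affine and a nonaffine criterion, have no solution among the recession directions [12, Theorem 3.4]. Huong and Yen [13] added another condition of this kind, as well as conditions for improper efficiency. Later papers have treated approximate solutions [9, 18].

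The authors of [12] point out that their Theorem 3.4 needs no tangent cone, and they ask for a minimal set of sufficient conditions. It is therefore natural to ask: *What is the best condition that avoids the tangent cone, and can it be written as a short list of systems?*

In this paper we answer both questions under the above assumption on the denominators. We first show that, when the tangent cone is available, three linear systems characterize proper efficiency (Theorem 3.1). From this we obtain the weakest sufficient condition that depends only on the objective function, the point, and the recession cone (Theorem 3.3).

The main result is Theorem 4.3. It concerns *direction tests*, which are Boolean combinations of statements that a convex system in $(z,\nabla f(\bar x)z)$ is solvable. The conditions of [11, 12, 13] have this form and use $O(m^3)$ systems for $m$ criteria. Suppose that a test is not told whether $h$ specified constraints are active, and put
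$$B_h=\binom{h}{\lfloor h/2\rfloor}.$$
We prove that the best test needs at most $B_h+1$ systems, and that it needs at least $B_h$ systems for some problems with $O(h)$ variables and criteria. These problems are posed on an orthant and have only one nonaffine criterion. The lower bound allows systems of any size and uses no complexity assumption.

For arbitrary algorithms, we show that checking the weakest condition is coNP-complete, and that deciding whether all efficient solutions are proper is coNP-hard (Theorem 4.5). Both statements already hold with one nonaffine criterion. We know of no earlier lower bound for conditions of this kind.

Some ingredients of the proofs are classical. The upper bound uses Sperner's theorem [17]. The lower bound linearizes products as in McCormick [15] and counts connected components in the spirit of Dobkin and Lipton [4]. The reduction in Theorem 4.5 is modelled on the hardness of polyhedral containment [5] and of linear max–min problems [8].

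Section 2 contains the definitions. The exact conditions are obtained in Section 3 and the lower bounds in Section 4. Section 5 gives examples and open questions.

## 2 Notations and Definitions

For a vector $y$, put $[y]_+=\max\{0,y_1,y_2,\dots\}$, and write $y\lneq0$ if $y\le0$ and $y\ne0$. The symbol $\mathbf 1$ stands for a vector of ones, and $e_J$ for the indicator vector of an index set $J$. We use the standard facts on polyhedra and linear programming in [16].

Let $K=\{x\in\mathbb R^n: Cx\le d\}$ be nonempty, where $C$ has rows $C_1,\dots,C_p$. Let
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{b_i^Tx+\beta_i},\qquad i\in I=\{1,\dots,m\}.$$
We always assume that $K$ is contained in the open set $\Omega$ on which all the denominators are positive. The problem is

$$\text{(VP)}\qquad\text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in K.$$

Put $I_0=\{i:b_i=0\}$ and $I_1=I\setminus I_0$, and normalize $\beta_i=1$ for $i\in I_0$. Let $A$ be the matrix with rows $a_i^T$, $i\in I_0$. If $I_0=\emptyset$, the relation $Av\lneq0$ never holds.

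The recession cone of $K$ is $R=0^+K=\{z:Cz\le0\}$. Throughout the paper we make the assumption of [12, Theorems 3.2 and 3.4]:
$$b_j^Tz>0\quad\text{for all } j\in I_1 \text{ and } z\in R\setminus\{0\}.\tag{2.1}$$

For $Y\subset\{1,\dots,p\}$, let $T_Y=\{v:C_\ell v\le0\ \ \forall \ell\in Y\}$. If $\mathcal A(\bar x)$ is the set of constraints active at $\bar x\in K$, then $T=T_{\mathcal A(\bar x)}$ is the tangent cone to $K$ at $\bar x$. It is the cone generated by $K-\bar x$, and it contains $R$.

**Definition 2.1** A point $\bar x\in K$ is *efficient* if there is no $x\in K$ with $f(x)-f(\bar x)\lneq0$. It is *properly efficient* in the sense of Geoffrion [7] if there is $M>0$ such that
$$f_i(\bar x)-f_i(x)\le M\,[f(x)-f(\bar x)]_+\qquad(x\in K,\ i\in I).\tag{2.2}$$
The sets of these points are denoted by $E$ and $E^{Ge}$, respectively.

Let $G=\nabla f(\bar x)$ be the Jacobian matrix, with rows $g_i^T$. A direct computation gives the known identity (see [12, Lemma 2.5])
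$$f_i(x)-f_i(\bar x)=\frac{g_i^T(x-\bar x)}{\rho_i(x)},\qquad \rho_i(x):=\frac{b_i^Tx+\beta_i}{b_i^T\bar x+\beta_i}>0.\tag{2.3}$$
Consequently,
$$\bar x\in E\iff\text{there is no } v\in T\text{ with } Gv\lneq0.\tag{2.4}$$

The next lemma is a form of Isermann's theorem [14].

**Lemma 2.2** *Let $T'$ be a polyhedral cone and $F$ a matrix such that no $v\in T'$ satisfies $Fv\lneq0$. Then there is $L>0$ with $\|Fv\|\le L[Fv]_+$ for all $v\in T'$.*

**Proof.** The cone $FT'$ is polyhedral, hence closed. The continuous function $[\cdot]_+$ is positive on the compact set of its unit vectors. The claim follows by homogeneity. $\square$

We now describe what a test is allowed to know.

**Definition 2.3** A *frame* consists of the matrices $C$ and $A$, vectors $b_j$ $(j\in I_1)$ satisfying (2.1), a set $H\subset\{1,\dots,p\}$ of *unread* constraints, and a set $W\subset\{1,\dots,p\}\setminus H$.

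An *instance* of the frame is a problem (VP) with these data, together with a point $\bar x\in E$ such that $\mathcal A(\bar x)\setminus H=W$. A matrix $G$ is *realized* if it is the Jacobian $\nabla f(\bar x)$ of some instance. A realized matrix $G$ is *safe* if $\bar x\in E^{Ge}$ in every instance with Jacobian $G$.

Thus $H=\emptyset$ means that the tangent cone is known, while $H=\{1,\dots,p\}$ means that nothing is known about the active set.

**Definition 2.4** A *direction test of length $N$* for a frame consists of convex sets $\Sigma_1,\dots,\Sigma_N\subset\mathbb R^n\times\mathbb R^m$, called *systems*, and a Boolean function $\Phi$ of $N$ variables. All of these may depend on the frame in any way. Put $\chi_\nu(G)=1$ if $(z,Gz)\in\Sigma_\nu$ for some $z$, and $\chi_\nu(G)=0$ otherwise.

The test *accepts* $G$ if $\Phi(\chi_1(G),\dots,\chi_N(G))=1$. It is *sound* if every realized matrix that it accepts is safe. It is *optimal* if it is sound and accepts every safe matrix.

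A system may contain any number of equations, weak or strict inequalities, and auxiliary variables, since projections of convex sets are convex. If $I_1\neq\emptyset$, then $R\setminus\{0\}=\{z\in R:b_j^Tz>0\}$ for any $j\in I_1$, so this set is convex. Hence the condition of [12, Theorem 3.4], namely
$$\text{there are no }(i,j)\in I_0\times I_1\text{ and } z\in R\setminus\{0\}\text{ with } a_i^Tz\le0,\ g_j^Tz\ge0,\tag{2.5}$$
is a direction test of length $|I_0||I_1|$ in which all constraints are unread. The conditions of [11] (recalled in [13, (14)–(16)]) and of [13, Corollary 1] are direction tests as well.

## 3 Exact Conditions for the Geoffrion Proper Efficiency

We will use three conditions, of which only the first involves the tangent cone.

- **(P1)** There is no $v\in T$ with $Av\lneq0$.
- **(P2)** There is no $z\in R$ with $Az\lneq0$, and no $z\in R\setminus\{0\}$ with $Gz=0$.
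- **(P3)** For every $v\in\mathbb R^n$ with $Av\lneq0$, there is $z\in R$ with $G(v+z)\lneq0$.

Condition (P1) says that $\bar x$ is efficient for the affine criteria alone. Condition (P3) says that each direction improving the affine criteria can be corrected by a recession direction so as to improve $f$. The two kinds of direction excluded by (P2) appear in [13, Theorems 2 and 3].

**Theorem 3.1** *Assume (2.1), and let $\bar x\in E$. Then $\bar x\in E^{Ge}$ if and only if (P1) or (P2) holds.*

**Proof.** For $x\in K$, put $v=x-\bar x$ and $\delta(x)=[f(x)-f(\bar x)]_+$. There is $\kappa\ge1$ such that
$$\kappa^{-1}(1+\|v\|)\le\rho_j(x)\le\kappa(1+\|v\|)\qquad(x\in K,\ j\in I_1).\tag{3.1}$$
The upper estimate is clear. If the lower one failed, then $\rho_j(x)/(1+\|v\|)$ would tend to $0$ along a sequence in $K$. This sequence has no bounded subsequence, because $K$ is closed and $\rho_j>0$ on $K$. A cluster point of $v/\|v\|$ would be a unit vector $z\in R$ with $b_j^Tz=0$, contrary to (2.1).

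*Sufficiency.* Since $\rho_i=1$ for $i\in I_0$, (2.3) and (3.1) give $[Gv]_+\le\kappa(1+\|v\|)\delta(x)$. By (2.4) and Lemma 2.2, there is $L>0$ with
$$\|Gv\|\le L\kappa(1+\|v\|)\,\delta(x)\qquad(x\in K).\tag{3.2}$$
Hence $|f_j(x)-f_j(\bar x)|\le L\kappa^2\delta(x)$ for $j\in I_1$. The increments of the affine criteria form the vector $Av$, and $[Av]_+\le\delta(x)$. So it remains to bound $\|Av\|$ by a constant multiple of $\delta(x)$. Under (P1), this follows from Lemma 2.2.

Suppose that (P2) holds. There is $\delta_0>0$ such that $\{x\in K:\delta(x)\le\delta_0\}$ is bounded. Otherwise we could find a sequence with $\|v\|\to\infty$ and $\delta(x)\to0$. By (3.2), a cluster point of $v/\|v\|$ would then be a unit vector $z\in R$ with $Gz=0$. On this bounded set, (3.2) gives the required estimate.

Now let $\delta(x)>\delta_0$. Write $K-\bar x=Q+R$ with a polytope $Q$, and $v=v'+z$ with $v'\in Q$ and $z\in R$. Let $\gamma$ be the maximum of $\|Av'\|$ over $Q$. By (P2) and Lemma 2.2, there is a constant $L'$ with $\|Az\|\le L'[Az]_+\le L'(\delta(x)+\gamma)$. Therefore
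$$\|Av\|\le L'(\delta(x)+\gamma)+\gamma\le\Big(L'+\frac{(L'+1)\gamma}{\delta_0}\Big)\delta(x).$$

*Necessity.* Suppose that both (P1) and (P2) fail.

CASE 1: Some $z\in R$ satisfies $Az\lneq0$. (This case is covered by [13, Theorem 2].) Along $\bar x+tz$, as $t\to\infty$, no affine criterion increases and one of them tends to $-\infty$. The other criteria remain bounded, by (2.3) and (3.1). So (2.2) fails.

CASE 2: Some $z\in R\setminus\{0\}$ satisfies $Gz=0$. Since (P1) fails, there is $v$ with $\bar x+v\in K$ and $Av\lneq0$. At $x(t)=\bar x+v+tz\in K$, the affine increments equal $Av$ for all $t\ge0$. For $j\in I_1$, the increment $g_j^Tv/\rho_j(x(t))$ tends to $0$ as $t\to\infty$. Thus $\delta(x(t))\to0$, while one criterion decreases by a fixed amount. Again (2.2) fails. $\square$

**Remark 3.2** Theorem 3.1 contains Theorems 3.2 and 3.4 of [12]. If $I_0$ or $I_1$ is empty, then (P1) holds at every efficient point. Otherwise (2.5) implies (P2). Indeed, a nonzero $z\in R$ with $Gz=0$ violates (2.5). So does any $z\in R$ with $Az\lneq0$, because (2.4) forces $g_j^Tz>0$ for some $j\in I_1$.

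The next theorem identifies the best condition that depends only on $f$, $\bar x$, and $R$. Its hypothesis on $G$ is necessary for $\bar x$ to be efficient on any polyhedron with recession cone $R$.

**Theorem 3.3** *Let $f$, a point $\bar x\in\Omega$, and a polyhedral cone $R$ satisfying (2.1) be given. Suppose that no $z\in R$ satisfies $Gz\lneq0$. Then the following are equivalent:*

(i) *The point $\bar x$ is properly efficient on every polyhedral convex set $K\subset\Omega$ with $0^+K=R$ on which it is efficient.*

(ii) *(P2) or (P3) holds.*

**Proof.** Assume (ii), and let $K$ be as in (i). If (P2) holds, Theorem 3.1 applies. Suppose that (P3) holds. If some $v\in T$ had $Av\lneq0$, then the corresponding vector $v+z\in T$ would contradict (2.4). So (P1) holds, and Theorem 3.1 applies again.

Conversely, suppose that (P2) fails and that $v$ violates (P3). Put
$$K=\bar x+\{\lambda v:0\le\lambda\le\varepsilon\}+R.$$
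By (2.1), $K\subset\Omega$ for small $\varepsilon>0$. The recession cone of $K$ is $R$, and its tangent cone at $\bar x$ is $\mathbb R_+v+R$. The relation $G(\lambda v+z)\lneq0$ with $z\in R$ is impossible for $\lambda=0$ by hypothesis, and for $\lambda>0$ by the choice of $v$. So $\bar x$ is efficient on $K$. As (P1) and (P2) both fail, it is not properly efficient. $\square$

Condition (P3) can be checked on finitely many vectors. Put $\mathcal D=\{v:Av\le0\}$. Call $v\in\mathcal D$ *correctable* if there is $z\in R$ such that $G(v+z)\le0$ and, in case $Av\ne0$, also $G(v+z)\ne0$.

**Lemma 3.4** *Let $V$ be a finite set generating the cone $\mathcal D$. If $A\mathcal D=\{0\}$, then (P3) holds. Otherwise, (P3) holds if and only if every $v\in\mathcal D$ is correctable, and this is the case if and only if every $v\in V$ is correctable.*

**Proof.** The first assertion is trivial. Nonnegative combinations of correctable vectors are correctable, so the last two properties are equivalent. They clearly imply (P3).

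Assume (P3), and fix $v^1\in\mathcal D$ with $Av^1\ne0$. Only the vectors $v$ with $Av=0$ need attention. For each $\varepsilon>0$, (P3) places $v+\varepsilon v^1$ in the cone
$$\{v':\ G(v'+z)\le0\text{ for some } z\in R\}.$$
This cone is polyhedral, hence closed, so it contains $v$. $\square$

For $V$ one can take a basis of $\ker A$, its negative, and generators of the extreme rays of $\mathcal D\cap(\ker A)^\perp$. An extreme ray is determined by the rows of $A$ vanishing on it, so $|V|\le2^{|I_0|}+2n$. If $A$ is rational, each of these vectors can be chosen of polynomial size by Cramer's rule.

## 4 Lower Bounds for Conditions without the Tangent Cone

Both lower bounds come from one construction. Fix $h\ge1$ and $r=\lceil h/2\rceil$. Let $\mathcal J$ be the family of $r$-element subsets of $\{1,\dots,h\}$, so that $|\mathcal J|=B_h$. For $u\in\mathbb R^h$ put $\tau(u)=\mathbf 1^Tu/r$, and let
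$$\Delta=\{u\in[0,1]^h:\tau(u)=1\}.$$
A vertex of $\Delta$ has at most one noninteger coordinate, and hence none. So the vertices of $\Delta$ are the vectors $e_J$, $J\in\mathcal J$.

Suppose that a cone $\Lambda=\{(u,s)\in\mathbb R^h\times\mathbb R^k:Uu+Ss\le0\}$, described by $q$ inequalities, has the following properties:

- **(L1)** Its projection onto the $u$-space is $\mathbb R_+\Delta=\{u:0\le u_i\le\tau(u)\ \ \forall i\}$.
- **(L2)** If $(0,s)\in\Lambda$, then $s=0$.

If $Uu+Ss=0$, then $\pm(u,s)\in\Lambda$, so $u=0$ and $s=0$. The fibers of $\Lambda$ over $\Delta$ are nonempty and compact. Hence, for $c\in\mathbb R^k$, the formula
$$\psi(u)=\min\{c^Ts:(u,s)\in\Lambda\}$$
defines a finite convex function on $\Delta$.

Let $n=h+k+1$ and $m=q+1$. For $x=(w,y,y_0)\in\mathbb R^h\times\mathbb R^k\times\mathbb R$, define the linear maps
$$u(x)=-w,\qquad s(x)=y-y_0\mathbf 1,\qquad Ax=Uu(x)+Ss(x).$$
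Consider (VP) with
$$K=\mathbb R^n_+,\qquad f(x)=\Big(Ax,\ \frac{c^Ts(x)}{1+\mathbf 1^Tx}\Big).\tag{4.1}$$
Only the last criterion is nonaffine, and (2.1) holds. Put
$$x^J=(e_J,\mathbf 1,1)\quad(J\in\mathcal J),\qquad x^0=(0,\lambda\mathbf 1,\lambda),\quad\text{where }\lambda=1+\frac r{k+1}.$$
At all these points $s(x)=0$ and $1+\mathbf 1^Tx=r+k+2$. So they have the same Jacobian $G$, given by
$$Gv=\Big(Av,\ \frac{c^Ts(v)}{r+k+2}\Big).\tag{4.2}$$

**Lemma 4.1** *For problem (4.1), the following assertions hold.*

(i) *One has $x^0\in E^{Ge}$, and (P2) fails for the matrix (4.2).*

(ii) *If $\psi(e_J)>0$ for some $J\in\mathcal J$, then $x^J\in E\setminus E^{Ge}$, and (P3) fails for (4.2).*

(iii) *If $\psi(e_J)\le0$ for all $J\in\mathcal J$, then (P3) holds for (4.2), and $E=E^{Ge}$.*

**Proof.** Note that $Av\le0$ means $(u(v),s(v))\in\Lambda$. In this case $Av\ne0$ if and only if $u(v)\ne0$.

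(i) The tangent cone at $x^0$ is $\{v:u(v)\le0\}$. By (L1) and (L2),
$$u(v)\le0,\ Av\le0\quad\Longrightarrow\quad u(v)=0,\ s(v)=0.\tag{4.3}$$
So $x^0$ is efficient and satisfies (P1). By Theorem 3.1, $x^0\in E^{Ge}$. The vector $z=(0,\mathbf 1,1)\in R$ has $Gz=0$, so (P2) fails.

(ii) The tangent cone at $x^J$ is $T=\{v:u_i(v)\le0\ \ \forall i\notin J\}$. Let $v\in T$ satisfy $Av\le0$, and put $u=u(v)$ and $\tau=\tau(u)$. By (L1), $u$ vanishes outside $J$. Its $r$ remaining coordinates are at most $\tau$ and add up to $r\tau$. Hence $u=\tau e_J$.

If $\tau=0$, then $s(v)=0$ and $Gv=0$. If $\tau>0$, then $c^Ts(v)\ge\tau\psi(e_J)>0$. In neither case is $Gv\lneq0$, so $x^J\in E$.

Choose $s$ with $(e_J,s)\in\Lambda$. The vector $v=(-e_J,s,0)$ lies in $T$ and satisfies $Av\lneq0$. Thus (P1) and (P2) both fail at $x^J$, and $x^J\notin E^{Ge}$. By Theorem 3.3, (P3) fails too.

(iii) By convexity, $\psi\le0$ on $\Delta$. Let $Av\lneq0$, so that $u=u(v)$ is a nonzero element of $\mathbb R_+\Delta$. Then there is $s'$ with $(u,s')\in\Lambda$ and $c^Ts'\le0$. The map $s(\cdot)$ sends $\{0\}\times\mathbb R^{k+1}_+$ onto $\mathbb R^k$. So some $z\in R$ satisfies $u(z)=0$ and $s(v+z)=s'$. Then $G(v+z)\lneq0$, which proves (P3).

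Now let $\bar x\in E$ be arbitrary, and put $\mu=f_m(\bar x)$. One has
$$\langle\nabla f_m(\bar x),v\rangle=\frac{c^Ts(v)-\mu\mathbf 1^Tv}{1+\mathbf 1^T\bar x}.$$
If $\mu=0$, this is a positive multiple of the last component of (4.2), so (P3) holds at $\bar x$.

Suppose that $\mu\ne0$. By (4.3), no $z\in R$ satisfies $Az\lneq0$. If $z\in R$ and $\nabla f(\bar x)z=0$, then $s(z)=0$ by (4.3). Hence $\mu\mathbf 1^Tz=0$, and so $z=0$. Thus (P2) holds at $\bar x$. In both cases, $\bar x\in E^{Ge}$ by Theorem 3.3. $\square$

The next lemma limits what a single system can detect.

**Lemma 4.2** *Let $G_\theta$, $\theta\in\mathbb R$, be $m\times n$ matrices whose first $m-1$ rows are fixed and whose last row is affine in $\theta$. Let $\Sigma\subset\mathbb R^n\times\mathbb R^m$ be convex. Then the set of those $\theta$ for which $(z,G_\theta z)\in\Sigma$ is solvable is an interval or the complement of an interval.*

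**Proof.** Intervals are allowed to be empty or unbounded. Put
$$\Sigma'=\{(z,\zeta)\in\Sigma:\zeta_i=(G_0z)_i\ \ \forall i<m\},\qquad\varphi(\theta;z,\zeta)=\zeta_m-(G_\theta z)_m.$$
We may assume that the convex set $\Sigma'$ is nonempty. The system is unsolvable if and only if the affine function $\varphi(\theta;\cdot)$ has no zero on $\Sigma'$. This happens if and only if it is positive throughout $\Sigma'$ or negative throughout $\Sigma'$. Denote the corresponding sets of parameters by $\Theta_+$ and $\Theta_-$. Both are intervals, since $\varphi$ is affine in $\theta$. If one of them is empty, we are done.

Otherwise, take $\theta_\pm\in\Theta_\pm$. By symmetry, we may assume that $\theta_+<\theta_-$. Then $\varphi(\cdot;z,\zeta)$ is decreasing for every $(z,\zeta)\in\Sigma'$. So $\Theta_+$ is a left half-line and $\Theta_-$ is a right half-line. The complement of their union is an interval. $\square$

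We can now prove the main result.

**Theorem 4.3** *Let $h\ge1$.*

(i) *Every frame with $h$ unread constraints has an optimal direction test of length at most $B_h+1$.*

(ii) *There is a frame with $h$ unread constraints, $R=\mathbb R^{2h+3}_+$, $4h+2$ affine criteria, and one nonaffine criterion, for which every optimal direction test has length at least $B_h$.*

*More precisely, the frame in (ii) has a line of realized matrices $G_\theta$ whose safe parameters form $B_h+1$ disjoint intervals. A sound test of length $N$ accepts parameters from at most $N+1$ of these intervals.*

**Proof.** (i) If $I_1=\emptyset$, all realized matrices are safe. So let $I_1\ne\emptyset$. Consider the sets $Y\subset H$ for which $T_{W\cup Y}$ contains a vector $v$ with $Av\lneq0$. Let $\mathcal Y$ be the family of those among them that are maximal under inclusion. This family depends only on the frame, and no member of it contains another. Sperner's theorem [17] states that such a family of subsets of an $h$-element set has at most $B_h$ members.

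We claim that a realized matrix $G$ is safe if and only if (P2) holds or
$$\text{for every } Y\in\mathcal Y\text{ there is } v\in T_{W\cup Y}\text{ with } Gv\lneq0.\tag{4.4}$$

Suppose that $G$ is not safe. Take an instance with Jacobian $G$ and $\bar x\notin E^{Ge}$, and let $W\cup Y'$ be its active set, where $Y'\subset H$. By Theorem 3.1, (P1) and (P2) fail. So $Y'\subset Y$ for some $Y\in\mathcal Y$. Since $T_{W\cup Y}\subset T_{W\cup Y'}$, (2.4) shows that (4.4) fails.

Conversely, suppose that (P2) fails and that (4.4) fails for some $Y\in\mathcal Y$. Take any instance with Jacobian $G$. Replace its right-hand side $d$ by $C\bar x+\varepsilon e$, where $e$ is the indicator vector of the complement of $W\cup Y$. Write $\{v:Cv\le e\}=Q+R$ with a polytope $Q$. The new constraint set is $\bar x+\varepsilon Q+R$, and it lies in $\Omega$ for small $\varepsilon>0$. The active set at $\bar x$ is now $W\cup Y$, so $\bar x$ is efficient by (2.4). We have obtained an instance in which (P1) and (P2) fail. Hence $G$ is not safe, and the claim is proved.

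Condition (4.4) uses the convex sets $T_{W\cup Y}\times\{\zeta:\zeta\lneq0\}$, $Y\in\mathcal Y$. The first half of (P2) depends only on the frame. Its second half uses the single convex set $(R\setminus\{0\})\times\{0\}$. This proves (i).

(ii) Let $k=h+2$ and $s=(s_0,t,\omega)\in\mathbb R\times\mathbb R\times\mathbb R^h$. Define $\Lambda$ by
$$s_0=\tau(u),\qquad|\omega_i|\le u_i,\qquad|t-\omega_i|\le\tau(u)-u_i\qquad(i=1,\dots,h).$$
These are $q=4h+2$ homogeneous linear inequalities. They force $0\le u_i\le\tau(u)$, and for any such $u$ they are satisfied by $s=(\tau(u),0,0)$. So (L1) holds. If $u=0$, they force $s=0$, so (L2) holds.

For $u=e_J$, the inequalities say that $s_0=1$, $|t|\le1$, $\omega_i=t$ for $i\in J$, and $\omega_i=0$ for $i\notin J$. For $\theta\in\mathbb R$, define $c_\theta$ by
$$c_\theta^Ts=\tfrac14s_0+\theta t-\sum_{i=1}^h2^{i-1}\omega_i.$$
With $\pi(J)=\sum_{i\in J}2^{i-1}$, we obtain
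$$\psi(e_J)=\min_{|t|\le1}\Big(\tfrac14+t\,(\theta-\pi(J))\Big)=\tfrac14-|\theta-\pi(J)|.$$
The numbers $\pi(J)$ are distinct integers. Hence
$$\Theta=\bigcup_{J\in\mathcal J}\big(\pi(J)-\tfrac14,\ \pi(J)+\tfrac14\big)$$
is a union of $B_h$ open intervals with disjoint closures, and $\mathbb R\setminus\Theta$ has $B_h+1$ components.

Let $(\mathrm{VP}_\theta)$ be problem (4.1) with $c=c_\theta$, and let $G_\theta$ be the matrix (4.2). Here $n=2h+3$. The constraints, the affine criteria, and the denominator do not depend on $\theta$. Complete them to a frame by letting $H$ be the set of the $h$ constraints $w_i\ge0$ and $W=\emptyset$. The remaining constraints are inactive at $x^0$ and at every $x^J$.

By Lemma 4.1(i), each $G_\theta$ is realized by $x^0$. If $\theta\in\Theta$, then Lemma 4.1(ii) gives an instance showing that $G_\theta$ is not safe. If $\theta\notin\Theta$, then (P3) holds by Lemma 4.1(iii), so $G_\theta$ is safe by Theorem 3.3.

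Suppose that a sound test of length $N$ accepts parameters from $a$ different components of $\mathbb R\setminus\Theta$. Choose one accepted parameter in each of them, and a point of $\Theta$ between each two consecutive ones. The test rejects the latter points. So its verdict changes $2(a-1)$ times along the resulting increasing sequence.

By Lemma 4.2, each $\chi_\nu(G_\theta)$ changes at most twice along this sequence. Hence $2(a-1)\le2N$, that is, $a\le N+1$. For an optimal test $a=B_h+1$, and therefore $N\ge B_h$. $\square$

**Remark 4.4** The proof of (ii) gives two further conclusions.

(a) It remains valid when all the constraints are unread, as in [11, 12, 13]. In particular, every direction test that decides "(P2) or (P3)" on $(\mathrm{VP}_\theta)$ has length at least $B_h$, where $|I_0|=4h+2$. By Lemma 3.4, length $2^{|I_0|}+2n+1$ always suffices for this condition. So an exponential dependence on the number of affine criteria is both unavoidable and enough.

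(b) It also limits conditions for the equality $E=E^{Ge}$, such as [12, Theorem 3.2]. By Lemma 4.1, this equality holds for $(\mathrm{VP}_\theta)$ exactly when $\theta\notin\Theta$. Up to a constant factor in the last component, $G_\theta z$ is the vector $(a_1^Tz,\dots,a_m^Tz)$. Consider a Boolean combination of convex systems in $(z,a_1^Tz,\dots,a_m^Tz)$, chosen independently of $\theta$. If it characterizes $E=E^{Ge}$ on this family, then it contains at least $B_h$ systems.

Theorem 4.3 concerns direction tests. The following result applies to all algorithms.

**Theorem 4.5** *Consider problems (VP) with rational data satisfying (2.1), together with a rational point $\bar x\in E$.*

(i) *Whether $\bar x\in E^{Ge}$ can be decided in polynomial time.*

(ii) *Deciding whether (P2) or (P3) holds is coNP-complete.*

(iii) *Deciding whether $E=E^{Ge}$ is coNP-hard.*

*The hardness statements hold in the strong sense, even if $K=\mathbb R^n_+$, $\bar x\in E^{Ge}$, and only one criterion is nonaffine.*

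**Proof.** If $I_1=\emptyset$, then (P1) and (P3) hold. Otherwise fix $j\in I_1$. By homogeneity, $y\lneq0$ can be replaced in (P1) and (P2) by $y\le0$, $\mathbf 1^Ty=-1$, and $z\neq0$ can be replaced by $b_j^Tz=1$. So these two conditions amount to three linear feasibility problems, and (i) follows from Theorem 3.1.

By Lemma 3.4 and the comment after it, (P3) fails if and only if $A\mathcal D\ne\{0\}$ and some $v\in\mathcal D$ of polynomial size is not correctable. Given $v$, both facts can be verified by linear programming. So the problem in (ii) belongs to coNP.

For hardness, we use the NP-completeness of the following problem [6]: given a graph with vertices $1,\dots,r$ and edge set $\mathcal E$, and an integer $1\le\eta\le|\mathcal E|$, decide whether some cut contains at least $\eta$ edges. Put $h=2r$ and $s=(s_0,(s_e)_{e\in\mathcal E})$. Define $\Lambda$ by
$$0\le u_i\le\tau(u)\ \ (1\le i\le h),\qquad s_0=\tau(u),\qquad|u_i-u_j|\le s_e\le\tau(u)\ \ (e=\{i,j\}\in\mathcal E).$$
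Taking $s_e=\tau(u)$ for all $e$ shows that (L1) holds, and (L2) is clear. Let
$$c^Ts=\sum_{e\in\mathcal E}s_e-(\eta-1)s_0.$$
Then $\psi(e_J)+\eta-1$ is the number of edges with exactly one end in $J$. Every subset of $\{1,\dots,r\}$ has the form $J\cap\{1,\dots,r\}$ for some $J\in\mathcal J$. Thus $\psi(e_J)\le0$ for all $J$ if and only if no cut contains at least $\eta$ edges.

By Lemma 4.1, the latter is equivalent to the validity of (P2) or (P3) at $x^0$. It is also equivalent to $E=E^{Ge}$. The data of (4.1) and the point $x^0$ are computable in polynomial time, and their numerators and denominators are polynomially bounded. $\square$

**Corollary 4.6** *For rational problems satisfying (2.1), consider a sufficient condition for the proper efficiency of $\bar x\in E$ which depends only on $(f,\bar x,0^+K)$, or only on $(f,K,\nabla f(\bar x))$. If it can be checked in polynomial time and holds whenever (P2) or (P3) does, then $\mathrm P=\mathrm{NP}$.*

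**Proof.** Apply the condition at $x^0$ in the above reduction. If no cut has at least $\eta$ edges, then (P3) holds, and so does the condition.

Suppose that such a cut exists. A condition of the first kind fails by Theorem 3.3. A condition of the second kind fails because an improperly efficient point $x^J$ of the same problem has the same Jacobian as $x^0$. So the condition decides the cut problem. $\square$

## 5 Illustrative Examples

The first example shows that (P2) is strictly weaker than (2.5).

**Example 5.1** Let $K=\mathbb R^2_+$, $f_1(x)=x_1$, and
$$f_2(x)=\frac{x_2-x_1}{1+x_1+x_2}.$$
At $\bar x=(t,0)$ with $t>0$, one has $T=\{v:v_2\ge0\}$ and $g_2=(1+t)^{-2}(-1,\,1+2t)$. The only $v\in T$ with $Gv\le0$ is $v=0$, so $\bar x\in E$. Since $a_1^Tz\ge0$ on $R$ and $G$ is nonsingular, (P2) holds. Hence $\bar x\in E^{Ge}$. The direction $z=(0,1)$ violates (2.5), as well as the hypotheses of [11, Theorem 3.1] and [13, Corollary 1].

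The second example shows the role of (P3).

**Example 5.2** Let $R=\mathbb R^2_+$, $\bar x=0$, $f_1(x)=x_1$, and
$$f_2(x)=\frac{\sigma x_1}{1+x_1+x_2},\qquad\sigma=\pm1.$$
Here $Gv=(v_1,\sigma v_1)$, and (P2) fails because of $z=(0,1)$.

If $\sigma=1$, then (P3) holds with $z=0$. So the origin is properly efficient on every polyhedron $K\subset\Omega$ with recession cone $R$ on which it is efficient.

If $\sigma=-1$, then (P3) fails, and the tangent cone matters. On $\mathbb R^2_+$, the origin is properly efficient by (P1). On $K=[-\frac12,\infty)\times\mathbb R_+$, it is efficient but not properly efficient. On this last set, the points $(t,0)$ with $t>0$ are efficient and satisfy (P2), as in Example 5.1. So $\emptyset\ne E^{Ge}\ne E$, which is the situation asked for in [12, (Q1)].

The last example gives the size of the gap in Theorem 4.3.

**Example 5.3** For $h=40$, problem $(\mathrm{VP}_\theta)$ has $83$ variables and $163$ criteria. With the tangent cone, the single linear system (P1) shows that $x^0\in E^{Ge}$ for every $\theta$. Condition (2.5) uses $162$ systems and holds at $x^0$ for no $\theta$. A direction test which ignores the active set and certifies every safe $G_\theta$ needs at least
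$$\binom{40}{20}=137\,846\,528\,820$$
systems.

Three questions remain open.

**(Q1)** Is the worst-case length in Theorem 4.3 equal to $B_h$ or to $B_h+1$?

**(Q2)** When all $p$ constraints are unread and $p\ge5$ is odd, the worst-case length lies between $B_{(p-3)/2}$ and $B_p+1$. What is its exponential growth rate?

**(Q3)** How long must an optimal test be if assumption (2.1) is dropped?
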